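\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{epigraph}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rej}{\mathcal{C}}

\begin{document}
\title{Two Bets Make State-Dependent Calibration Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a risk-averse subjective expected utility maximizer with state-dependent utility rejects one bet, elementary inequalities describe what else she must reject \citep{whitmeyer}. I construct a finite state space and two bets, rejected at every wealth, for which it is undecidable whether a third bet must be rejected however large its prize. With the prize given, the question is EXPTIME-complete.
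\end{abstract}

\epigraph{Calculemus.}{Gottfried Wilhelm Leibniz}

\section{Introduction}

``Let us calculate,'' Leibniz proposed, and calibration takes him at his word. \citet{rabin} begins with a risk-averse decision-maker (DM) who declines a small favorable gamble at every wealth, and computes a modest loss that she will not risk for any prize whatsoever. \citet{whitmeyer} repeats the exercise for a subjective expected utility (SEU) maximizer whose belief and state-dependent utility are unknown. His answer is as simple as one could wish: having declined a bet, the DM need decline only those with a weakly larger loss and weakly worse odds.

That theorem concerns a single rejection. How many rejections can a result of this kind accommodate?

On general finite state spaces, exactly one. I construct one finite state space and one pair of bets with the following property. Suppose the DM rejects both at every wealth. Then no algorithm can take a third bet and answer Rabin's question: must she reject it no matter how large its prize? When some prize can tempt her, no computable function bounds the amount needed. When the prize is specified, the question is decidable but EXPTIME-complete, so it has no polynomial-time solution. Moreover, no finite formula built from polynomials and exponentials describes the bets that she must reject.

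The closest work is \citet{whitmeyer}, whose class of DMs I retain. Other calibration theorems, such as those of \citet{cox} and \citet{safra}, derive large-stakes implications for further classes of preferences; my concern is whether all of the implications can be found. \citet{echenique} and \citet{polisson} provide tests of SEU for finitely many choices. The premise here differs in holding at every wealth, and this is what gives two bets enough room to encode an unbounded computation.

Two preliminary steps use established ideas. The first is a separation argument in the tradition of \citet{border}, applied to the observation of \citet{samuelson} that rejections at all wealths can be compounded. The second expresses a computation through linear inequalities. It stores stacks as the digits of real numbers \citep{moore,koiran}, convexifies a disjunction \citep{balas}, and uses a parabola to exclude spurious mixtures, as \citet{monniaux} does for a different problem.\footnote{\citet{benamram} survey such systems of inequalities. Their termination from \emph{all} real initial values is decidable \citep{loops}. Here the initial values are prescribed.} The contribution is the third step, which embeds the inequalities in just two bets.

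The example has limits. Its state space is large, its payoffs are finely tuned, and it uses state dependence. I make no claim about two states, state-independent utility, or approximate answers.

\section{The Formal Setting}

The set of states \(\Theta\) is finite. A bet is a vector \(r\in\R^\Theta\) of monetary payoffs, and the safe action \(s\) pays \(0\) in every state. A DM consists of a belief \(\mu\in\Delta(\Theta)\) and, for each state, a strictly increasing and concave utility \(u_\theta\colon\R\to\R\). She rejects \(r\) at wealth \(w\), written \(s\succeq r\), if
\[\sum_\theta\mu_\theta u_\theta(w)\geq\sum_\theta\mu_\theta u_\theta(w+r_\theta).\]
Fix two bets, \(r^1\) and \(r^2\). The first definition adapts Whitmeyer's, with every wealth level included.

\begin{definition}
\textbf{The Safe Option Must Remain Optimal} against \(\hat r\) if every DM who rejects \(r^1\) and \(r^2\) at all \(w\in\R\) also rejects \(\hat r\) at all \(w\in\R\). The set of such bets \(\hat r\) is \(\Rej\).
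\end{definition}

Single out a state \(\star\), and let \(\hat r[G]\) be \(\hat r\) with its payoff in \(\star\) replaced by the prize \(G\). Lowering a payoff keeps a bet in \(\Rej\).

\begin{definition}
The \textbf{Reservation Prize} of \(\hat r\) is \(G^*(\hat r)=\sup\{G:\hat r[G]\in\Rej\}\). \textbf{No Prize Suffices} if \(G^*(\hat r)=\infty\).
\end{definition}

\begin{theorem}\label{main}
There are a finite state space \(\Theta\), a state \(\star\in\Theta\), and two bets \(r^1,r^2\) with rational payoffs for which the following hold. In each part, the input is a rational bet \(\hat r\) written in binary.
\begin{enumerate}[label=(\roman*)]
\item It is undecidable whether no prize suffices.
\item No computable function of \(\hat r\) bounds all finite reservation prizes from above.
\item Deciding whether the safe option must remain optimal is EXPTIME-complete.
\end{enumerate}
\end{theorem}

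Here is the idea. To convince the DM that she must reject \(\hat r\), we add up her rejections of \(r^1\) and \(r^2\) at various wealths. The weights can be summarized by two convex functions of wealth, one per bet. Because her utilities in different states are unrelated, the same two functions must work state by state. Each state that we put in \(\Theta\) therefore imposes a linear inequality on them.

We would like these inequalities to describe a computation, with wealth playing the role of time. The obstacle is that an inequality intended for one wealth is imposed at all of them. We overcome this by making both functions close to a parabola with a periodic pattern of small dents. The dents are spaced so that the inequalities of the computation matter only where we intend. The sum of the two functions keeps the pattern in place, and their difference records the computation. The losses of \(\hat r\) supply the input, while its prize determines how long the computation must last. As a result, the reservation prize is the machine's running time, up to a fixed scale and a bounded error.

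The number of bets in Theorem \ref{main} cannot be lowered. The next remark is Whitmeyer's characterization for finitely many states, without his restriction on the signs of the payoffs.

\begin{remark}
If \(r^1=r^2=r\) and \(r\) has a negative payoff, then \(\hat r\in\Rej\) if and only if \(\hat r\leq0\) or \(\hat r\leq tr\) for some \(t\geq1\).
\end{remark}

Sufficiency follows from concavity. For necessity, Farkas' lemma applied to risk-neutral DMs gives \(\hat r\leq tr\) for some \(t\geq0\). The conclusion can then fail only if \(t<1\), some \(\hat r_\theta>0\), and some \(\hat r_{\theta'}>r_{\theta'}\). In that case \(r_{\theta'}<0\) and \(\theta'\neq\theta\). Take utility \(-e^{-\gamma w}\) and a belief with weights proportional to \(1\) on \(\theta\) and \(2e^{\gamma r_{\theta'}}\) on \(\theta'\). For large \(\gamma\), this DM always rejects \(r\) and accepts \(\hat r\).

\section{Proof of Theorem \ref{main}}

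We use two lemmas, both proved in Appendix \ref{app}. Write \(x^+=\max\{x,0\}\).

\begin{lemma}\label{dual}
Let \(r^1,r^2,\hat r\) be rational, let \(r^1\) and \(r^2\) each have a negative payoff, and let \(G\geq\max\{0,\max_\theta\hat r_\theta\}\) be rational. Then \(\hat r\in\Rej\) if and only if there are convex \(\Lambda_1,\Lambda_2\colon\R\to\R\), vanishing on a left half-line, such that, with \(H=\Lambda_1+\Lambda_2\),
\begin{equation}\label{cert}
H(x)-\Lambda_1(x-r^1_\theta)-\Lambda_2(x-r^2_\theta)\geq x^+-(x-\hat r_\theta)^+
\end{equation}
for every \(\theta\in\Theta\) and \(x\leq G\). Moreover, membership of \(\hat r\) in \(\Rej\) is decidable in exponential time.
\end{lemma}

Call \((\Lambda_1,\Lambda_2)\) a \emph{certificate}. Both functions are necessarily nonnegative.

A \emph{circuit} has finitely many \emph{nodes}. A node is either a single \emph{port} or a \emph{gate}, which has three ports \(p^-,p,p^+\). An \emph{array} gives each port \(p\) a real value \(\xi_p(t)\) at each date \(t=0,1,\dots\). A gate holds at date \(t\) if
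\[\xi_{p^-}(t)+\xi_{p^+}(t)=2\xi_p(t).\]
The circuit also has \emph{links}. A link from port \(p\) to port \(p'\) has a delay \(\tau\in\{6,8\}\) and a relation \({\bowtie}\in\{\leq,\geq,=\}\). It holds at date \(t\) if \(\xi_p(t)\bowtie\xi_{p'}(t+\tau)\). We require that each link join distinct nodes, that no two links join the same two nodes, and that an equality link leave each port of each gate.

We fix a machine that simulates a universal Turing machine with polynomial overhead; the model is specified in Appendix \ref{appcircuit}. Its inputs are nonempty strings \(\sigma=d_1d_2\dots\) of certain nonzero digits in a base \(M\). An input has the code \(\kappa(\sigma)=\sum_j d_jM^{-j}\) and the running time \(T(\sigma)\in\{1,2,\dots,\infty\}\). For use in Section \ref{formula}, we reserve a digit on whose \(j\)-fold repetition the machine halts if and only if \(j\) is even.

\begin{lemma}\label{circuit}
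For every \(\varepsilon>0\), there are a circuit, a set \(I\) of its ports, and rational polynomials \((\iota_p)_{p\in I}\) with the following properties. Say that an array \emph{starts from \(\sigma\)} if \(\xi_p(0)=\iota_p(\kappa(\sigma))\) for all \(p\in I\), and let \(T\geq1\) be an integer.
\begin{enumerate}[label=(\alph*)]
\item If \(T(\sigma)\geq T\), some array with values in \([-\varepsilon,\varepsilon]\) starts from \(\sigma\), satisfies the gates at all dates, and satisfies the links at all dates \(t\leq2T-3\).
\item If \(T(\sigma)=T\), no array starts from \(\sigma\) and satisfies the gates and links at all dates \(t\leq2T\).
\end{enumerate}
\end{lemma}

Fix this circuit, with \(\varepsilon\leq1\) the absolute constant chosen in Appendix \ref{appverify}. We abbreviate \(\iota_p(\kappa(\sigma))\) to \(\iota_p\).

\medskip
\noindent\textbf{The dented parabola.} Number the nodes \(1,\dots,n\) and set
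\[E_j=10^{j+2}\quad(0\leq j\leq n),\qquad N=10^{n+4},\qquad c=\frac N2,\qquad x_0=\frac{3N}2.\]
We mark certain points of \((0,N)\) as \emph{peaks} or \emph{troughs}. We also choose positive numbers called \emph{strides}, each of which has a trough as its \emph{center}.
\begin{enumerate}
\item Node \(j\) has the peak \(c+2E_j\). Identify its single or middle port with this number, and the outer ports of a gate with \(c+2E_j\pm1\).
\item A link from \(p\) to \(p'\) with delay \(\tau\) has the trough \(m=(p+p')/2\) and the \emph{link stride} \((p'-p+\tau N)/2\), whose center is \(m\).
\item There are three further troughs: \(3N/4\), \(c\), and \(c'=c+E_0\).
\item We say that \(c\) \emph{guards} \(c'\) and the trough of every link, and that \(c'\) guards \(c\). Whenever \(m\) guards \(m'\), there are a peak \(2m-m'\) and a \emph{guard stride} \(3N+m'-m\), whose center is \(m\).
\end{enumerate}
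Distinct marks are at least \(98\) apart, and every stride is within \(N/50\) of \(3N\) or \(4N\). For \(y\in(0,N)\), we call \(y+tN\) the point \(y\) \emph{at date \(t\)}.

Let \(\pi\) be the \(N\)-periodic function that equals \(9-z^2\) at distance \(z\leq3\) from a peak, \(-(2-z)^2\) at distance \(z\leq2\) from a trough, and \(0\) elsewhere. The function \(\phi(y)=y^2+\pi(y)\) replaces the parabola by a chord around each peak and by two tangents around each trough. It is therefore convex and nonnegative. Define
\begin{equation}\label{B}
B(x)=x+\frac{\phi(x-x_0)}{4N}=\frac{(x+N/2)^2+2N^2+\pi(x-x_0)}{4N}.
\end{equation}
With \(\Pi_a(y)=\pi(y-a)+\pi(y+a)-2\pi(y)\), we have
\begin{align}
2B(x)-2B(x-N)&=x,\label{first}\\
B(x-a)+B(x+a)-2B(x)&=\frac{2a^2+\Pi_a(x-x_0)}{4N}.\label{second}
\end{align}

\medskip
\noindent\textbf{The states.} We list each state by its payoffs \((r^1_\theta,r^2_\theta;\hat r_\theta)\).
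\begin{enumerate}[label=(S\arabic*)]
\item The state \(\star\) is \((N,N;G)\).
\item There are states \((x_0,0;x_0)\) and \((0,x_0;x_0)\).
\item For each port or peak \(y\in(0,N)\), there is a state \((a_y,a_y;x_0+y)\), where
\[2a_y=x_0+y-\frac{\phi(y)}{2N}.\]
Since \(0\leq\phi(y)\leq N^2\), we have \(a_y>0\) and \(0\leq x_0+y-a_y\leq x_0\).
\item There are states \((-k,10N;-L_1)\) and \((10N,-k;-L_2)\) for each row of this table, where the upper sign gives \(L_1\):
\[\begin{array}{l|l}
k&L_1,\ L_2\\\hline
N&N\\
9N/4&B(k)\\
x_0+p\quad(p\in I)&B(k)\pm\iota_p/(4N)\\
11N/4&B(5N)-2B(9N/4)
\end{array}\]
\item For each stride \(a\), with center \(m\), there are states \((a,-a;-L)\) and \((-a,a;-L)\), where \(L=(2a^2+\Pi_a(m))/(4N)\). For a link with relation \(\leq\) we keep only the first, and for one with relation \(\geq\) only the second.
\end{enumerate}
All payoffs are rational. Neither \(\Theta\) nor \(r^1\) nor \(r^2\) depends on \(\sigma\). Denote the third bet by \(\hat r^\sigma[G]\), and let \(\hat r^\sigma=\hat r^\sigma[0]\). We show that, for every integer \(T\geq1\),
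\begin{align}
T(\sigma)=T&\quad\Longrightarrow\quad\hat r^\sigma[(2T+12)N]\notin\Rej,\label{upper}\\
T(\sigma)\geq T&\quad\Longrightarrow\quad\hat r^\sigma[(2T+2)N]\in\Rej.\label{lower}
\end{align}
In both lines the prize is the bet's largest payoff, so it can serve as \(G\) in Lemma \ref{dual}.

\medskip
\noindent\textbf{Proof of \eqref{upper}.} Suppose that \(T(\sigma)=T\) and that there is a certificate for \(G=(2T+12)N\). Measure its deviations from \(B\) by
\[g_i(y)=4N\left[\Lambda_i(x_0+y)-B(x_0+y)\right],\qquad h=g_1+g_2.\]
We use only dates from \(0\) to \(2T+9\). Every point \(y\) at such a date has \(x_0+y\leq G\).

First, we extract initial conditions from (S4). Its first row gives \(\Lambda_i(x+N)\leq H(x)\) for \(x\leq-N\). As \(H\) vanishes far to the left, induction gives \(H(0)=0\). Evaluating \eqref{cert} at \(x=0\) now yields \(\Lambda_i(k)\leq L_i\) in every row. In particular, \(h(3N/4)\leq0\) and
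\begin{equation}\label{input}
g_1(p)\leq\iota_p,\qquad g_2(p)\leq-\iota_p\qquad(p\in I).
\end{equation}
The last row, evaluated at \(x=9N/4\), gives \(g_i(7N/2)\leq h(3N/4)\leq0\). Thus \(h\leq0\) at \(c\) at date \(3\).

Second, we bound \(h\) from below. By (S2), \(\Lambda_i(x)\geq x\) on \([0,x_0]\). For a port or peak \(y\), state (S3) at \(x=x_0+y\) then gives
\[H(x)\geq x+2(x-a_y)=2B(x),\]
so \(h(y)\geq0\). By (S1) and \eqref{first}, \(h(y+tN)\) is nondecreasing in \(t\) for every \(y\in(0,N)\). Hence \(h\geq0\) at all ports and peaks at all dates under consideration. It follows that \eqref{input} holds with equality.

Third, we bound \(h\) from above. Let \(y\) be the center of a stride \(a\) at some date. By \eqref{second}, the two states in (S5) say, respectively,
\begin{equation}\label{wire}
g_1(y-a)+g_2(y+a)\leq h(y),\qquad g_2(y-a)+g_1(y+a)\leq h(y).
\end{equation}
Suppose \(m\) guards \(m'\), and take \(y=m+tN\) with \(3\leq t\leq2T+6\). Then \(y-a\) is a peak at date \(t-3\), and \(y+a\) is \(m'\) at date \(t+3\). Adding the inequalities in \eqref{wire} gives
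\[h(m'+(t+3)N)\leq2h(m+tN).\]
Because \(c\) and \(c'\) guard each other, \(h\leq0\) at \(c\) at dates \(3,9,15,\dots\), up to a date in \([2T+4,2T+9]\). By monotonicity, this also holds at date \(2T+1\). Consequently, \(h\leq0\) at every link's trough at date \(2T+4\), and so at all earlier dates.

Finally, define \(\xi_p(t)=g_1(p+tN)\). This array starts from \(\sigma\). Fix \(t\leq2T\) and a link from \(p\) to \(p'\), and let \(y\) be its trough at date \(t+\tau/2\). Then
\[y-a=p+tN,\qquad y+a=p'+(t+\tau)N,\qquad h(y)\leq0.\]
Since \(g_2\geq-g_1\) at ports, \eqref{wire} shows that the link holds at date \(t\). For an equality link, adding the two inequalities also gives \(h(p+tN)=0\). So \(h\) vanishes at all three ports of a gate at date \(t\). On the interval spanned by those ports, \(\phi\) is affine and hence \(g_1\) and \(g_2\) are convex. Their second differences at the three ports are nonnegative and sum to zero, so both vanish. The gate therefore holds at date \(t\). This contradicts Lemma \ref{circuit}(b).

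\medskip
\noindent\textbf{Proof of \eqref{lower}.} Appendix \ref{appverify} builds a certificate from the array in Lemma \ref{circuit}(a).

\medskip
\noindent\textbf{Conclusion.} By \eqref{upper} and \eqref{lower}, no prize suffices for \(\hat r^\sigma\) exactly when the machine never halts on \(\sigma\). This proves (i). When it halts,
\[(2T(\sigma)+2)N\leq G^*(\hat r^\sigma)\leq(2T(\sigma)+12)N.\]
A computable bound on finite reservation prizes would thus bound all finite running times and decide the halting problem. This proves (ii).

For (iii), Lemma \ref{dual} gives membership in EXPTIME. Take any language in EXPTIME, and a Turing machine that runs forever on its members and halts in exponential time on all other words. From a word, we can compute in polynomial time an input \(\sigma\) and a binary integer \(\overline T\) such that \(T(\sigma)=\infty\) for members and \(T(\sigma)\leq\overline T\) otherwise. The word is a member if and only if \(\hat r^\sigma[(2\overline T+12)N]\in\Rej\), and this bet is computable in polynomial time.\hfill\(\blacksquare\)

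\section{When No Formula Exists}\label{formula}

One might still hope for a criterion that involves unknown real constants, or that quantifies over beliefs and coefficients of absolute risk aversion. Say that a set \emph{has a formula} if it is defined by a finite expression using real constants, addition, multiplication, the exponential function, inequalities, Boolean connectives, and quantifiers over real numbers. Whitmeyer's condition is of this form. So are comparisons of the riskiness index of \citet{aumann} across all beliefs.

\begin{proposition}
For the state space and two bets constructed above, \(\Rej\) has no formula.
\end{proposition}

\begin{proof}
The real exponential field is o-minimal \citep{wilkie}: every subset of \(\R\) that has a formula is a finite union of points and intervals. The payoffs of \(\hat r^\sigma\) are polynomials in \(\kappa(\sigma)\), so they define a bet \(\hat r(\kappa)\) for every real \(\kappa\). If \(\Rej\) had a formula, so would
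\[\{\kappa\in\R:\hat r(\kappa)[G]\in\Rej\text{ for all }G\}.\]
The codes of the \(j\)-fold repetitions of the reserved digit increase strictly in \(j\), and they belong to this set exactly when \(j\) is odd. No finite union of points and intervals has that property.
\end{proof}

\appendix
\section{Completion of Theorem \ref{main}'s Proof}\label{app}

\subsection{Proof of Lemma \ref{dual}}

The class of DMs is closed under translations of wealth, so it is enough to consider \(\hat r\) at wealth \(0\).

\medskip
\noindent\((\Leftarrow)\) Take a DM who always rejects both bets, and let \(v_\theta(y)=\mu_\theta u_\theta(\min\{y,G\})\). This truncation does not change her evaluation of \(\hat r\) at \(0\). It also preserves both rejections: at \(w\leq G\) it only reduces gains, and at \(w>G\) no gain is possible. There are locally finite nonnegative measures \(\zeta_\theta\) on \((-\infty,G]\) and \(\lambda_i\) on a right half-line such that
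\[v_\theta(y)=v_\theta(G)-\int(x-y)^+\,d\zeta_\theta(x),\qquad\Lambda_i(x)=\int(x-w)^+\,d\lambda_i(w).\]
Rejection of \(r^i\) at \(w\) reads
\begin{equation}\label{kinks}
\sum_\theta\int\left[(x-w)^+-(x-w-r^i_\theta)^+\right]d\zeta_\theta(x)\leq0.
\end{equation}
Integrate against \(\lambda_i\) and sum over \(i\). Fubini's theorem applies because, on the supports of the measures, the integrand vanishes outside a bounded set. By \eqref{cert}, we obtain
\[\sum_\theta\int\left[x^+-(x-\hat r_\theta)^+\right]d\zeta_\theta(x)\leq0,\]
which is rejection of \(\hat r\) at \(0\).

\medskip
\noindent\((\Rightarrow)\) Choose a grid \(\delta\mathbb Z\) containing \(G\) and all payoffs. Put \(w_0=\min\{0,\min_\theta\hat r_\theta\}\) and \(R=\max_{i,\theta}|r^i_\theta|\). We seek
\[\Lambda_i(x)=\sum_w\lambda_i(w)(x-w)^+,\qquad\lambda_i(w)\geq0,\]
where \(w\) ranges over the grid points in \([w_0,G]\). Both sides of \eqref{cert} vanish for \(x\leq w_0-R\) and are affine between grid points. It therefore suffices to solve the finite system given by \eqref{cert} at the grid points in \([w_0-R,G]\).

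Suppose it has no solution. Farkas' lemma gives nonnegative weights \(\zeta_\theta(x)\) on those grid points for which \eqref{kinks} holds at every grid point \(w\in[w_0,G]\), while
\[\sum_{\theta,x}\zeta_\theta(x)\left[x^+-(x-\hat r_\theta)^+\right]>0.\]
Give the states equal probability and set \(v_\theta(y)=-\sum_x\zeta_\theta(x)(x-y)^+\). These utilities strictly accept \(\hat r\) at \(0\). They reject both \(r^i\) at all \(w\in[w_0,G]\), by interpolation, and at all \(w\geq G\), where they are maximal. Their gain from either bet is bounded over all \(w\).

It remains to secure rejection below \(w_0\) and strict monotonicity. Choose \(\gamma>0\) with \(\sum_\theta(e^{-\gamma r^i_\theta}-1)\geq1\) for both \(i\), and let
\[u_\theta(y)=v_\theta(y)-Ce^{-\gamma\min\{y,w_0\}}-\eta e^{-\gamma y},\qquad C,\eta>0.\]
These functions are strictly increasing and concave. Summed over states, the middle term contributes at most \(0\) to the gain from \(r^i\) when \(w\geq w_0\), and at most \(-C\) when \(w\leq w_0\). It does not affect the gain from \(\hat r\) at \(0\). The last term rejects both \(r^i\) everywhere. Taking \(C\) large and \(\eta\) small shows that \(\hat r\notin\Rej\).

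Thus \(\hat r\in\Rej\) exactly when the finite system is feasible. Take the least permissible \(G\), and let \(1/\delta\) be the product of the denominators. The system then has size exponential in the length of the input, and linear programming decides it in exponential time.\hfill\(\blacksquare\)

\subsection{Proof of Lemma \ref{circuit}}\label{appcircuit}

\noindent\textbf{The machine.} It has finitely many modes and two stacks of digits from \(\{4,8,\dots,M-4\}\). It starts in a fixed mode, with \(\sigma\) on the first stack and the second empty. In mode \(q\), it removes the top digit \(d\) of the first stack, with \(d=0\) if that stack is empty. An instruction \((q,d)\mapsto(q',d')\) then pushes a digit \(d'\) onto the second stack and changes the mode to \(q'\). If \(d=0\), the stacks are then swapped, which ends a \emph{pass}. Every pair \((q,d)\) with \(d\neq0\) has an instruction. The machine halts when there is none, and \(T(\sigma)\) counts the instructions executed.

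A pass rewrites the whole stored word using finite memory and extends it by one digit. Successive passes read the word in opposite directions. If the word records the tape, head, and internal state of a one-tape Turing machine, then one step of that machine takes at most two passes. The model therefore simulates any such machine with polynomial overhead.

\medskip
\noindent\textbf{A polytope.} Code each stack by \(\kappa\in[0,1)\), reading from the top, with \(0\) for the empty stack. Represent mode \(q\) and stack codes \(\kappa,\kappa'\) by the vector
\[\left(e_q,(\kappa,\kappa^2),(\kappa',\kappa'^2)\right),\]
where \(e_q\) is a unit vector. Pushing \(d\) acts on a pair through the injective affine map
\[P_d(z)=\left(\frac{d+z_1}{M},\frac{d^2+2dz_1+z_2}{M^2}\right),\]
which sends \([0,1]^2\) into itself. The \emph{moves} of an instruction \((q,d)\mapsto(q',d')\) are the following pairs of vectors, for \(z,z'\in[0,1]^2\):
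\[\begin{aligned}
&\big((e_q,P_d(z),z'),\ (e_{q'},z,P_{d'}(z'))\big)&&\text{if }d\neq0,\\
&\big((e_q,0,z'),\ (e_{q'},P_{d'}(z'),0)\big)&&\text{if }d=0.
\end{aligned}\]
Their convex hull, over all instructions, is a rational polytope \(K\). A \emph{path of length \(T\)} is a sequence \(\omega_0,\dots,\omega_T\) that begins with the initial configuration and has \((\omega_t,\omega_{t+1})\in K\) for \(t<T\). If \(T(\sigma)\geq T\), the true run is such a path. We claim that if \(T(\sigma)=T\), there is no path of length \(T+1\).

Suppose there is one, and write each transition as a mixture of moves. Consider a pass of the true run that begins at time \(t_0\) and has an empty first stack at time \(t_1\leq T\). Assume inductively that \(\omega_{t_0}\) is the true configuration. Let \(\kappa_t\) and \(d_t\) be the true code and top digit of the first stack. Define
\[D(z,b)=z_2-2bz_1+b^2.\]
This is affine in \(z\), and \(M^2D(P_d(z),b)=D(z,Mb-d)\). Let \(D_t=D(z,\kappa_t)\), where \(z\) is the first stack's pair in \(\omega_t\). Let \(\nu_t\) be the weight at time \(t\) on moves that read a digit other than \(d_t\). Then
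\begin{equation}\label{variance}
D_{t+1}\leq M^2D_t-\nu_t\qquad(t_0\leq t<t_1).
\end{equation}
Indeed, \(M\kappa_t-d_t=\kappa_{t+1}\), so a move that reads \(d_t\) contributes equally to \(M^2D_t\) and \(D_{t+1}\). A move that reads \(d\neq d_t\) has \(|M\kappa_t-d|\geq3\); this includes \(d=0\), since \(0=P_0(0)\). On the unit square, \(D(z,b)\geq3\) when \(|b|\geq3\), whereas \(D(z,b)\leq2\) when \(b\in[0,1]\). This proves \eqref{variance}.

Now \(D_{t_0}=0\), and \(D_{t_1}\geq0\) because \(\kappa_{t_1}=0\). So \(\nu_t=0\) for \(t_0\leq t<t_1\). If \(\omega_t\) is the true configuration, all moves used at \(t\) also have the true mode, since \(e_q\) is an extreme point of the simplex. They thus belong to the true instruction, whose output is an affine function of its input. By induction, \(\omega_{t_1}\) is the true configuration. Its first pair is \(0\), so only moves with \(d=0\) and the true mode can be used at \(t_1\). Either the next pass begins correctly, or \(t_1=T\) and no move is available. The latter eventually occurs, which proves the claim.

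\medskip
\noindent\textbf{The circuit.} Take a single-port node, or \emph{variable}, for each coordinate of \((\omega,\omega')\). Add variables \(\mathbf0\) and \(\mathbf1\), each equated to a primed copy. Require every primed variable at date \(t\) to equal its unprimed version at date \(t+2\). The unprimed variables form \(I\), with initial values \((\omega_0,0,1)\). These are polynomials in \(\kappa(\sigma)\).

After clearing denominators and replacing constants by multiples of \(\mathbf1\), each inequality defining \(K\) compares two sums of variables. Repetitions are allowed, and \(\mathbf0\) stands for an empty sum. A sum \(Z=X+Y\) is expressed by the two gates
\[X+Y=2V,\qquad Z+\mathbf0=2V,\]
with new variables \(V\) and \(Z\). Give each gate three new ports and equate them to the relevant variables.

Apart from the gates and trivial identities, which we drop, every requirement now reads \(\xi_p(t)\bowtie\xi_{p'}(t+\ell)\), with \(\ell\in\{0,2\}\) and \(p,p'\) in distinct nodes. Replace it by a new single-port node \(p''\) and the two links
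\[\xi_p(t)\bowtie\xi_{p''}(t+6+\ell),\qquad\xi_{p'}(t)=\xi_{p''}(t+6).\]
The result is a circuit.

For (a), put the first \(T\) transitions of the true run, with their auxiliary values, at dates \(0,2,\dots,2T-2\). Put zeros at all other dates. Each node \(p''\) copies its source six dates later and is zero before date \(6\). The gates always hold, the links hold through date \(2T-3\), and the values are bounded independently of \(\sigma\) and \(T\). For (b), the values at dates \(0,2,\dots,2T\) would give a path of length \(T+1\). Finally, gates and links are homogeneous, so multiplying the initial values by a small positive rational achieves the bound \(\varepsilon\).\hfill\(\blacksquare\)

\subsection{Proof of Implication \eqref{lower}}\label{appverify}

Let \(G=(2T+2)N\), and take the array from Lemma \ref{circuit}(a). Fix a smooth function \(\chi\) that equals \(1\) on \([-3,3]\) and vanishes outside \([-6,6]\). For each node's peak \(b\) and each date \(t\geq0\), set
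\[g(b+tN+z)=\chi(z)A(z)\qquad(|z|\leq6),\]
where \(A\) is affine and chosen so that \(g(p+tN)=\xi_p(t)\) at the node's ports. This is possible because the gates hold; for a single port, take \(A\) constant. Set \(g=0\) elsewhere. We choose \(\varepsilon\), depending only on \(\chi\), so that \(|g|,|g'|,|g''|\leq1\).

Let \(\phi_+\) equal \(\phi\) on \([0,\infty)\) and \(0\) elsewhere. Writing \(y=x-x_0\), define
\[\Lambda_1(x)=x^++\frac{\phi_+(y)+g(y)}{4N},\qquad\Lambda_2(x)=x^++\frac{\phi_+(y)-g(y)}{4N}.\]
The functions \(\phi_+\pm g\) are convex, since \(g''\neq0\) only where \(\phi_+''=2\). Hence each \(\Lambda_i\) is convex. Two further facts follow, the second from \eqref{B}.
\begin{enumerate}[label=(F\arabic*)]
\item \(\Lambda_i(x)-x^+\) is nondecreasing and vanishes for \(x\leq x_0\).
\item \(\Lambda_i(x)\leq B(x)\pm g(y)/(4N)\), with the sign belonging to \(\Lambda_i\). Equality holds when \(y\geq0\), and the gap exceeds \(1\) when \(y\leq-N/4\).
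\end{enumerate}
We check \eqref{cert} for each kind of state.

\medskip
\noindent\textbf{States (S1) \& (S2).} For (S1), we need \(H(x)-H(x-N)\geq x^+\). When \(x\leq x_0\), the left side is \(2\min\{x^+,N\}\), which suffices. When \(x\geq x_0\), it is at least \(2B(x)-2B(x-N)=x\) by (F2). The inequalities for (S2) follow from (F1).

\medskip
\noindent\textbf{States (S3).} Fix a port or peak \(b\), and write \(a=a_b\) and \(\bar x=x_0+b\). We need
\[H(x)-H(x-a)\geq\min\{x^+,\bar x\}.\]
The left side is nondecreasing by convexity, and equals \(\bar x\) at \(\bar x\). This settles \(x\geq\bar x\). For \(x\leq a\), it equals \(H(x)\geq x^+\). On \([a,\bar x]\), it equals \(2a+\phi_+(y)/(2N)\). This has slope at most \(1\), because \(\phi'(N)=2N\). Equality at \(\bar x\) therefore gives the inequality on the whole interval.

\medskip
\noindent\textbf{A reduction for the remaining states.} In (S4) and (S5), one bet pays \(-k<0\), the other pays \(b>0\), and \(\hat r\) pays \(-L\). Interchanging the bets only changes the sign of \(g\), so write
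\[F(x)=\Lambda_1(x+k)+\Lambda_2(x-b)-H(x).\]
Inequality \eqref{cert} says that \(F(x)\leq\min\{L,(x+L)^+\}\). It suffices to prove \(F\leq L\) at \(0\) and on \([x_0,G]\). Indeed, \(F\) is convex on \([0,x_0]\), where \(H\) is affine. For \(x\leq0\), (F1) gives \(F(x)=\Lambda_1(x+k)\leq(x+F(0))^+\).

\medskip
\noindent\textbf{States (S4).} In the first three rows, \(F(0)=L\). In the last,
\[4NF(0)\leq\tfrac{201}{16}N^2+10<\tfrac{210}{16}N^2+4=2k^2-2N^2+4=4NL.\]
For \(x\geq10N\), (F2) and \(k\leq3N\) give
\[4NF(x)\leq k^2+100N^2-2(x+N/2)(10N-k)+28<0.\]
For \(x_0\leq x\leq10N\), put \(z=x+N/2-k\). Then
\[4NF(x)=2k^2-2N^2-z^2+\rho,\qquad\rho=\pi(y+k)\pm g(y+k)-2\pi(y)\leq18.\]
In the first row, this is at most \(18<4NL\). In the second and third, \(k\leq9N/4\) and \(4NL\geq(k+N/2)^2+2N^2-5\), so
\[4N\left(L-F(x)\right)\geq\tfrac{17}{4}N^2+kN-k^2-23>0.\]
In the last row, we need \(\rho-z^2\leq4\). This is immediate if \(|z|\geq4\). Otherwise, \(y=3N/4+z\) and \(y+k=c+3N+z\) are equally displaced from troughs. Hence \(g(y+k)=0\) and \(\rho=((2-|z|)^+)^2\leq4\).

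\medskip
\noindent\textbf{States (S5).} Let \(a\) be a stride with center \(m\). Its value \(\Pi_a(m)\) is \(9-4+8=13\) for a guard stride and at least \(8+8+8=24\) for a link stride. Since \(a\geq2.9N\),
\[4NF(0)\leq(a+N/2)^2+2N^2+10\leq2a^2\leq4NL.\]
For \(x\geq x_0\), (F2) gives
\begin{equation}\label{lock}
4N\left(F(x)-L\right)\leq\Pi_a(y)-\Pi_a(m)\pm\left[g(y-a)-g(y+a)\right],
\end{equation}
with the plus sign for the state \((a,-a;-L)\). The bracket has absolute value at most \(2\). In \(\Pi_a(y)\), each end \(y\pm a\) contributes at most \(9\), and contributes positively only within \(3\) of a peak. The midpoint \(y\) contributes at most \(8\), and positively only within \(2\) of a trough. All distances here are modulo \(N\).

We must find where several positive contributions can occur together. If \(y\) is near the trough \(3N/4\), neither end is near a peak, so we may ignore that trough. Every other mark is within \(1\) of a number \(c+\sum_jk_jE_j\), and every stride is within \(1\) of a number \(\sum_jk_jE_j\) modulo \(N\). Call the coefficient vector its \emph{label}. With unit vectors \(e_0,\dots,e_n\), and with \(j,l\geq1\) the two nodes of a link, the labels are
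\[\begin{array}{l|l|l}
&\text{labels}&\text{coordinate sums}\\\hline
\text{peaks}&2e_0,\dots,2e_n;\quad-e_j-e_l;\quad-e_0&2;\ -2;\ -1\\
\text{troughs}&e_j+e_l;\quad e_0;\quad0&2;\ 1;\ 0\\
\text{guard strides}&e_j+e_l;\quad\pm e_0&2;\ \pm1\\
\text{link strides}&e_l-e_j&0
\end{array}\]
For a nonzero integer vector with all \(|k_j|\leq6\), we have \(100\leq|\sum_jk_jE_j|<N/10\). Thus, if two marks differ by \(a\) or \(2a\) to within \(6\), their labels differ by exactly the label of \(a\) or twice that label.

\emph{Guard strides.} The two ends cannot both be near peaks. For the label \(\pm e_0\), no two peaks have sums differing by \(2\). For the label \(e_j+e_l\), the only peaks whose sums differ by \(4\) have a difference with odd entries, unlike \(2e_j+2e_l\).

Suppose instead that one end is near a peak and \(y\) is near a trough. For the label \(e_j+e_l\), their sums must differ by \(2\). The pair \((-e_0,e_0)\) has the wrong difference, so the trough is \(c\). For the label \(\pm e_0\), the sums must differ by \(1\), so the trough is \(c\) or \(c'\). In each case, let \(z\) be the displacement of \(y\) from that trough, so \(|z|<2\). One end is then displaced by \(z\) from a trough, and the other by \(z\) from a peak that belongs to no node. So \(g\) vanishes at both ends, and
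\[\Pi_a(y)=9-z^2+(2-|z|)^2=13-4|z|\leq\Pi_a(m).\]
At any other \(y\), at most one contribution is positive, and \(\Pi_a(y)+2\leq11\). The right side of \eqref{lock} is therefore never positive.

\emph{Link strides.} Unless all three contributions are positive, \(\Pi_a(y)+2\leq20<\Pi_a(m)\). If all three are positive, the three labels have the same sum, which must be \(2\). The peaks then have labels \(2e_j\) and \(2e_l\), and the trough has label \(e_j+e_l\). Thus \(y=\bar y+z\), where \(|z|<2\) and \(\bar y=m+(t+\tau/2)N\) for an integer \(t\).

Moving from \(\bar y\) to \(y\) raises each end's contribution by at most \(2|z|-z^2\), and changes the midpoint's by \(-8|z|+2z^2\). Hence \(\Pi_a(y)-\Pi_a(m)\leq-4|z|\). If \(t<0\), then \(y-a\leq-N/4\). The gap in (F2) then lowers the bound in \eqref{lock} by more than \(4N\), making it negative. If \(t\geq0\), we use \(|g'|\leq1\) to bound the right side of \eqref{lock} by
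\[-2|z|\pm\left[\xi_p(t)-\xi_{p'}(t+\tau)\right].\]
Finally, \(x\leq G\) implies \(t\leq2T-3\). The link holds at that date, so this expression is nonpositive for each state retained in (S5).

We have verified \eqref{cert} in every state, and Lemma \ref{dual} gives \eqref{lower}.\hfill\(\blacksquare\)

\end{document}
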